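\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fs}{\mathsf{s}}
\newcommand{\fg}{\mathsf{g}}
\newcommand{\ff}{\mathsf{f}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On replacing rational numbers by natural numbers\\ in matrix interpretations}
\author{Claude}
\date{Autonomous unpublished manuscript}
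\maketitle

\begin{abstract}
Lucas transformed matrix interpretations over the naturals into equivalent ones with bit matrices, treated some rational coefficients, and asked whether rational numbers are needed at all. We prove that an interpretation over the rationals has an equivalent one with bit matrices, acting on the natural points of a linear subspace, whenever all products of its matrices have \emph{integer trace}. If some symbol has two nonsingular matrix coefficients, this condition is also necessary, whatever carrier and ordering are used. For string rewriting we obtain \emph{standard} interpretations over the naturals, even from interpretations over the reals, provided that the rules do not increase some positive weight or that the matrices are upper triangular with diagonal entries at least $1$. In contrast, we give a term rewriting system with a linear termination proof over the rationals from which no weakly monotone interpretation with integer matrices can remove a rule, for any dimension and any well-founded ordering. We also solve Lucas's problem of representing a finite set of nonnegative rationals by matrices over the naturals, in the least possible dimension.
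\end{abstract}

\section{Introduction}

A termination proof for a Term Rewriting System (TRS) usually comes down to finitely many weak and strict constraints $u\succeq v$ and $u\sqsupset v$ between terms. They arise from the rules or from their dependency pairs \cite{AG00}. A \emph{matrix interpretation} \cite{HW06,EWZ08} solves them by reading each symbol as a function $F_1x_1+\cdots+F_kx_k+F_0$ on tuples of numbers. The entries were originally natural numbers; rational and real entries were admitted in \cite{ALN09}. Linear polynomial interpretations are the case of dimension one. Sometimes a fraction can be traded for a larger dimension.

\begin{example}\label{ExStrings}
The string rewriting rules $\ff\fs^3\to\fs^4\ff$ and $\fs^5\ff\to\ff\fs^3$ are strictly decreasing under $[\ff](x)=\frac32x$ and $[\fs](x)=x+1$. In any monotone linear polynomial interpretation with this property, the slope of $[\ff]$ lies between $\frac43$ and $\frac53$. In dimension two, natural numbers suffice:
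\[
[\ff](x)=\begin{pmatrix}3&0\\0&2\end{pmatrix}x+\begin{pmatrix}0\\1\end{pmatrix},\qquad
[\fs](x)=\begin{pmatrix}1&2\\0&1\end{pmatrix}x+\begin{pmatrix}2\\0\end{pmatrix}.
\]
\end{example}

\begin{example}\label{ExTRS}
Let $\cR$ be the following TRS:
\begin{align}
\fs(x)&\to x\label{r1}\\
\fs(\fs(\fs(x+y)))&\to\fs(x)+\fs(y)\label{r2}\\
\fs(\fs(x))+y&\to\fs(x+y)\label{r3}\\
\fs(x+y)&\to y\label{r4}\\
\fg(\fs(x))&\to x\label{r5}\\
\fs(x+y)&\to y+x\label{r6}\\
\fs((x+y)+z)&\to x+(y+z)\label{r7}\\
\fs(x+(y+z))&\to(x+y)+z\label{r8}\\
\fs(\fg(x)+\fg(x))&\to x+(x+x)\label{r9}\\
\fs(x+(x+x))&\to\fg(x)+\fg(x)\label{r10}
\end{align}
Interpret $+$ as addition, and let $[\fs](x)=x+1$ and $[\fg](x)=\frac32x$. Every rule decreases the value by at least $1$, so $\cR$ terminates. We shall see that this time no dimension and no choice of ordering removes the fraction.
\end{example}

Lucas \cite{Luc10} asked whether rational numbers can be dispensed with in matrix interpretations. His main theorem \cite[Theorem 3]{Luc10} starts from an interpretation over the \emph{naturals} and produces one that satisfies the same constraints, with bigger matrices acting on tuples made of constant blocks. He uses it to reach \emph{bit} matrices, whose entries are $0$ or $1$. For rational coefficients his method needs a matrix representation of a finite set of fractions. He gave one for four particular sets and left the general construction open.

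Gebhardt and Waldmann \cite{GW09} separated rational from natural entries for relative termination of string rewriting. Neurauter and Middeldorp \cite{NM12} proved that, for direct termination proofs of TRSs, real entries are more powerful than rational ones, and rational entries are more powerful than natural ones. These separations concern the standard carrier and ordering. They do not tell us which interpretations \emph{can} be transformed. They also leave the possibility that integer matrices recover the lost power on other carriers or under other orderings, of which several have been proposed \cite{CGP10,Luc10,NM11,Wal15,SH26}. We address both points.

In Section \ref{SecNumbers} we solve Lucas's representation problem: a finite set of nonnegative rationals has a representation of dimension $n$ exactly when $n$ is a common denominator (Theorem \ref{ThRep}). Section \ref{SecMatrices} transforms sets of matrices into bit matrices, and Section \ref{SecInterp} describes the interpretations we use.

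Section \ref{SecConstraints} contains the main result, Theorem \ref{ThMain}. It weakens Lucas's hypothesis of natural entries to the hypothesis that all products of the matrices have integer trace. The tuples made of constant blocks are replaced by the natural points of a linear subspace. When some symbol has two nonsingular coefficients, no weaker hypothesis will do, for any carrier and ordering. The same argument shows that Example \ref{ExTRS} defeats all weakly monotone interpretations with integer matrices, whether they are used directly, for removing rules, or for orienting rules and dependency pairs (Theorem \ref{ThCollapse} and Corollary \ref{CorDP}). This strengthens the separation of rationals from naturals in \cite{NM12}. We then show that Example \ref{ExStrings} is an instance of a general fact about strings. If the constraints do not increase a positive weight, or the matrices are upper triangular with diagonal entries at least $1$, then real entries can be eliminated within the standard framework (Theorem \ref{ThStrings}). Section \ref{SecConclusions} concludes.

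\section{Rational and algebraic numbers as matrices}\label{SecNumbers}

We write $I_n$ for the identity matrix, $e_i$ for the $i$-th unit vector, and $\one$ for a matrix or vector of ones. Matrices are compared entrywise. A matrix is \emph{natural} (resp.\ \emph{positive}) if all its entries are. As in \cite{Luc10}, the \emph{value} $\rho_n(A)$ is the sum of the entries of $A$ divided by $n$.

\subsection{Finite sets of rational numbers}

Let $\cQ$ be a finite set of nonnegative rationals. Following \cite[Section 4.1]{Luc10}, a \emph{representation of $\cQ$ of dimension $n$} is a mapping $\mu:\cQ\to\N^{n\times n}$ such that $\rho_n(\mu(x))=x$ for $x\in\cQ$, and $\rho_n(\mu(x)\mu(y))=xy$ whenever $x,y,xy\in\cQ$. Lucas builds his examples from Jordan blocks, which shift indices. We multiply indices instead.

\begin{definition}
For $n,q\geq1$, let $D_q$ be the $n$-square bit matrix with $(D_q)_{ij}=1$ if and only if $j=qi$. For a nonnegative fraction $\frac pq$ in lowest terms, let $\mu_n(\frac pq)=pD_q$.
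\end{definition}

We have $D_qD_r=D_{qr}$, and $D_q$ contains $\lfloor n/q\rfloor$ ones. Hence, for $x_i=p_i/q_i$ in lowest terms,
\begin{equation}\label{EqValue}
\rho_n(\mu_n(x_1)\cdots\mu_n(x_k))=x_1\cdots x_k\qquad\text{if $q_1\cdots q_k$ divides $n$.}
\end{equation}

\begin{theorem}\label{ThRep}
A finite set $\cQ$ of nonnegative rationals has a representation of dimension $n$ if and only if $nx\in\N$ for all $x\in\cQ$. In that case $\mu_n$ is one. Moreover, $\rho_n(\mu_n(x_1)\cdots\mu_n(x_k))=x_1\cdots x_k$ for all $x_1,\ldots,x_k\in\N\cup\cQ$ such that every subproduct of the noninteger $x_i$ lies in $\N\cup\cQ$.
\end{theorem}

\begin{proof}
The condition is necessary because $n\rho_n(A)\in\N$ for natural $A$. Assume that it holds, and let $x_i=p_i/q_i$ be as in the last claim. For a prime $\ell$ dividing $q_1\cdots q_k$, let $y$ be the product of those $x_i$ for which $\ell$ divides $q_i$. Their numerators are prime to $\ell$. So the denominator of $y$ contains the same power of $\ell$ as $q_1\cdots q_k$. Since $y\in\cQ$, this power divides $n$. Thus $q_1\cdots q_k$ divides $n$, and \eqref{EqValue} applies. The cases $k=1,2$ show that $\mu_n$ is a representation.
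\end{proof}

\begin{example}
The matrices given in \cite{Luc10} for $\{\frac12,\frac13,\frac16\}$ stop working when $\frac14$ is added. The enlarged set is represented by $D_2,D_3,D_6,D_4$ in dimension $12$, and it has no representation of smaller dimension.
\end{example}

\subsection{Algebraic numbers}

Up to a common factor, finitely many positive algebraic numbers can be written as positive integer matrices. The argument is in the spirit of Lind's realization of Perron numbers \cite{Lin84}.

\begin{proposition}\label{PropAlg}
Let $K\subseteq\R$ be a field of finite degree $m$ over $\Q$, and let $X$ be a finite set of positive elements of $K$. There are a ring homomorphism $\iota:K\to\Q^{m\times m}$ and $\theta\in K$ such that $\iota(\theta x)$ is a positive integer matrix for all $x\in X$.
\end{proposition}

\begin{proof}
The algebra $V=K\otimes_\Q\R$ is a product of copies of $\R$ and $\mathbb{C}$, and $K$ is dense in it. Let $\sigma:V\to\R$ be the projection that extends the inclusion of $K$ in $\R$, and let $\varepsilon$ be the unit of that factor. Then $\sigma(\varepsilon)=1$, and $\varepsilon y=\sigma(y)\varepsilon$ for all $y\in V$.

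Take a basis $w_1,\ldots,w_{m-1}$ of $\ker\sigma$, and put $w_m=-\sum_{i<m}w_i$. The vectors $b_i=\varepsilon+w_i$ form a basis of $V$ with all $\sigma(b_i)>0$ and with $\varepsilon=\sum_iv_ib_i$, where all $v_i>0$. These properties survive small perturbations. So some basis $b_1,\ldots,b_m$ contained in $K$ has them, and it is also a basis of $K$ over $\Q$.

For $y\in V$, let $\iota(y)$ be the matrix of multiplication by $y$ in this basis. For $x\in X$, the entries of $\iota(\varepsilon x)$ are the positive numbers $xv_i\sigma(b_j)$. If $\theta\in K$ is close enough to $\varepsilon$, all $\iota(\theta x)$ are therefore positive and rational. Multiplying $\theta$ by a common denominator finishes the proof.
\end{proof}

\section{Transforming sets of matrices}\label{SecMatrices}

\subsection{Matrices with integer traces}

For a finite set $\cM\subseteq\Q^{d\times d}$, let $\cM^*$ be the set of all products of its elements, including $I_d$.

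\begin{definition}[Integral set of matrices]
The set $\cM$ is \emph{integral} if $\tr(A)\in\Z$ for all $A\in\cM^*$.
\end{definition}

The following equivalences are classical in nature. We include a proof.

\begin{proposition}\label{PropIntegral}
The following are equivalent:
\begin{enumerate}
\item $\cM$ is integral.
\item The entries of all matrices in $\cM^*$ have a common denominator.
\item Every matrix in $\cM^*$ is a root of a monic polynomial over $\Z$.
\end{enumerate}
\end{proposition}

\begin{proof}
If 2 holds, the additive group generated by the powers of $A\in\cM^*$ is finitely generated. So some power is an integer combination of the lower ones, which gives 3. If 3 holds, each trace is a rational algebraic integer, which gives 1.

Assume 1. Let $\Lambda$ be the additive group generated by $\cM^*$, and let $\Q\Lambda$ be the algebra it spans. By Dickson's theorem (see \cite[Theorem 2]{AGLSW26}),
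\[J=\{A\in\Q\Lambda\mid\tr(AB)=0\text{ for all }B\in\Q\Lambda\}\]
is a nilpotent ideal. Choose a basis $B_1,\ldots,B_t\in\cM^*$ of $\Q\Lambda$. The mapping $A\mapsto(\tr(AB_i))_i$ sends $\Lambda$ into $\Z^t$ with kernel $\Lambda\cap J$. Hence $\Lambda=V+(\Lambda\cap J)$ for a finitely generated subgroup $V$ containing $I_d$. There is then a finitely generated subgroup $Z\subseteq\Lambda\cap J$ with $AV\subseteq V+Z$ for all $A\in\cM$.

The group $W=V+VZ+VZ^2+\cdots$ is finitely generated, because $J$ is nilpotent. It contains $I_d$, and $AVZ^k\subseteq VZ^k+Z^{k+1}\subseteq W$ for $A\in\cM$. Thus $\cM^*\subseteq W$, which gives 2.
\end{proof}

Condition 2 says that $\cM$ preserves a lattice, that is, $\cM^*$ is conjugate to a monoid of integer matrices. This is decidable in polynomial time \cite{AGLSW26}. A conjugation may destroy nonnegativity and the entrywise ordering, however. To keep both, we use a redundant set of generators instead of a basis. This idea comes from Fliess's theorem that the nonnegative rationals are a Fatou extension of $\N$ \cite{Fli75}. Repeating coordinates to obtain bit matrices is done in \cite{JB08,Luc10}.

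\begin{proposition}[Integral matrices as bit matrices]\label{PropBits}
Let $\cM$ be an integral set of nonnegative $d$-square matrices. There are a nonnegative matrix $E\in\Q^{n\times d}$ whose first $d$ rows form $I_d$, and $n$-square bit matrices $\widehat A$, such that $\widehat AE=EA$ for all $A\in\cM$.
\end{proposition}

\begin{proof}
Let $L$ be the group generated by the rows of the matrices in $\cM^*$. Then $LA\subseteq L$ for $A\in\cM$. By Proposition \ref{PropIntegral}, $\Z^d\subseteq L\subseteq\frac1D\Z^d$ for some $D\geq1$. Let $H$ consist of the unit rows and the finitely many nonzero elements of $L\cap[0,1)^d$. A nonnegative element of $L$ is the sum of its integer part and its fractional part, so it is a combination of elements of $H$ with natural coefficients.

Write each $hA$, for $h\in H$ and $A\in\cM$, in this way, and let $N\geq1$ bound the coefficients. Let the rows of $E$ list each element of $H$ exactly $N$ times, beginning with the $d$ unit rows. Every row of $EA$ is now the sum of the rows of $E$ at some set of positions. The indicator vector of this set is the corresponding row of $\widehat A$.
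\end{proof}

\subsection{Products of length at least two}

For strings we need bit matrices whose products can be compared on the whole space. Given matrices $M_f$ indexed by letters, put $M_u=M_{f_1}\cdots M_{f_k}$ for a word $u=f_1\cdots f_k$. The empty word $\epsilon$ gives the identity. The matrix $M\otimes\one$ has the constant blocks $M_{ij}\one$. The blocks used below are related to the bit matrices with $A^2=\one$ studied by Knuth \cite{Knu70}.

\begin{proposition}\label{PropWords}
Let the $M_f$ be natural $n$-square matrices with entries at most $N$, where $N\geq1$. There are bit matrices $\widetilde M_f$, made of $n\times n$ blocks of size $N^2$, such that
\[
\widetilde M_u=N^{|u|-2}M_u\otimes\one\quad\text{if }|u|\geq2,\qquad
\widetilde M_u\leq M_u\otimes\one\quad\text{if }|u|\leq1.
\]
If $(M_f)_{ij}\geq1$, the top left entry of block $(i,j)$ of $\widetilde M_f$ is $1$.
\end{proposition}

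\begin{proof}
For $0\leq a\leq N$, define a bit matrix $Y_a$ indexed by $\{0,\ldots,N-1\}^2$, with $(0,0)$ first. Its entry in row $(x_1,x_2)$ and column $(y_1,y_2)$ is $1$ if and only if $(x_2+y_1)\bmod N<a$.

An entry of $Y_aY_b$ counts intermediate pairs $(y_1,y_2)$. There are $a$ choices for $y_1$ and, independently, $b$ choices for $y_2$. Thus $Y_aY_b=ab\one$. Also $Y_a\one=aN\one$ and $Y_a\leq a\one$. Obtain $\widetilde M_f$ by replacing each entry $a$ of $M_f$ by $Y_a$. The claims follow by block multiplication and induction on $|u|$.
\end{proof}

\section{Matrix interpretations and their carriers}\label{SecInterp}

Signatures $\cF$ are finite. A \emph{matrix interpretation} of dimension $d$ is an $\cF$-algebra whose carrier is a nonempty subset of $\R^d$ and whose operations have the form
\[[f](x_1,\ldots,x_k)=F_1x_1+\cdots+F_kx_k+F_0.\]
The square matrices $F_1,\ldots,F_k$ are its \emph{coefficients}. A term $u$ is interpreted by an expression $\sum_xU_xx+U_0$. The coefficient $U_x$ of the variable $x$ is a sum over the occurrences of $x$, each contributing the product of the coefficients on the path to it. A constraint is \emph{satisfied} if the corresponding inequality holds for all assignments into the carrier. We abbreviate the two constraints $u\succeq v$ and $v\succeq u$ by $u=v$.

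For tuples, $x>_\delta y$ means that $x\geq y$ and $x_1-y_1\geq\delta$.

\begin{definition}[Kinds of matrix interpretations]\leavevmode
\begin{enumerate}
\item A \emph{standard} interpretation over the naturals, rationals or reals takes its entries from the nonnegative numbers of that kind, and its carrier consists of all $d$-tuples of such numbers. Weak constraints refer to $\geq$. A strict constraint is satisfied if it holds for $>_\delta$ with some $\delta>0$. The interpretation is \emph{monotone} if the top left entry of every coefficient is at least $1$.
\item A \emph{subspace-based} interpretation has natural entries, carrier $\N^d\cap W$ for a linear subspace $W$, and the orderings $\geq$ and $>_1$.
\item An \emph{integer} interpretation is any matrix interpretation whose coefficients have entries in $\Z$. Its carrier, constant vectors and orderings are arbitrary.
\end{enumerate}
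\end{definition}

A standard interpretation satisfies $u\succeq v$ if and only if $U_x\geq V_x$ for all $x$ and $U_0\geq V_0$. It satisfies $u\sqsupset v$ if and only if, in addition, the first entry of $U_0-V_0$ is positive. One $\delta$ serves for any finite set of constraints, and $\delta=1$ serves over the naturals.

The operations of a subspace-based interpretation preserve $\geq$, and $>_1$ is well-founded and compatible with $\geq$. Such an interpretation can therefore be used with dependency pairs. If its operations also preserve $>_1$, it can be used for direct and relative termination proofs. More general carriers, given by linear inequalities, are studied in \cite{Wal15}.

\begin{remark}\label{RemBlocks}
The block-based interpretations of \cite[Theorem 3]{Luc10} are subspace-based. There $W$ consists of the tuples that are constant on consecutive blocks of a fixed size, and on $W$ the comparison of block values agrees with $\geq$ and $>_1$. Keeping one coordinate of each block shows that every such interpretation is isomorphic to a standard one over the naturals.
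\end{remark}

\section{Transforming solutions of constraints}\label{SecConstraints}

\subsection{Symbolic constraints between terms}

We call an interpretation over the rationals \emph{integral} if its set of coefficients is integral. Nothing is required of its constant vectors.

\begin{theorem}\label{ThMain}
Let $\cA$ be a standard matrix interpretation over the rationals.
\begin{enumerate}
\item If $\cA$ is integral, there is a subspace-based interpretation $\cB$ whose coefficients are bit matrices and which satisfies exactly the same weak and strict constraints as $\cA$. If $\cA$ is monotone, the operations of $\cB$ preserve $>_1$ in every argument.
\item Suppose that some symbol has nonsingular coefficients in $\cA$ at two argument positions. Let $\cB$ be an integer interpretation, of any dimension and with any quasi-ordering, such that every weak constraint satisfied by $\cB$ is satisfied by $\cA$. Then $\cA$ is integral.
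\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1]
Apply Proposition \ref{PropBits} to the coefficients of $\cA$. Choose an integer $\kappa\geq1$ such that $\kappa E$ and all vectors $\kappa EF_0$ are natural, and define
\[[f]_\cB(y_1,\ldots,y_k)=\widehat F_1y_1+\cdots+\widehat F_ky_k+\kappa EF_0.\]
The carrier is $\N^n\cap E\R^d=\{Ea\mid a\in X\}$, where $X=\{a\in\R^d\mid Ea\in\N^n\}$. Note that $\kappa\N^d\subseteq X\subseteq\N^d$. Assign $Ea_x$, with $a_x\in X$, to each variable $x$. Since $\widehat F_iE=EF_i$, induction on a term $u$ shows that its value in $\cB$ is
\[E\Big(\sum_xU_xa_x+\kappa U_0\Big),\]
where $U_x$ and $U_0$ are computed in $\cA$. In particular, the carrier is closed under the operations.

For $b\in\R^d$ we have $Eb\geq0$ if and only if $b\geq0$, and $(Eb)_1=b_1$. So $\cB$ satisfies $u\succeq v$ if and only if
\[\sum_x(U_x-V_x)a_x+\kappa(U_0-V_0)\geq0\qquad\text{for all }a_x\in X.\]
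As $\kappa\N^d\subseteq X\subseteq\N^d$, this means that $U_x\geq V_x$ for all $x$ and $U_0\geq V_0$. In that case the least first entry of the left-hand side is the integer $\kappa(U_0-V_0)_1$. It is at least $1$ exactly when $\cA$ satisfies $u\sqsupset v$. Finally, if $Ea>_1Ea'$ and $(F_i)_{11}\geq1$, then $EF_i(a-a')$ is nonnegative and its first entry is at least $1$.
\end{proof}

If $\cA$ is over the naturals, $E$ just repeats coordinates, and we recover Lucas's carriers up to the order of the coordinates. In general other subspaces are needed.

\begin{example}\label{ExGolden}
In dimension two, interpret $0$ as the zero vector, $+$ as addition, and $\fg$ as multiplication by the matrix $G$ below. Since $G^2=G+I_2$, this interpretation is integral. We have $\widehat GE=EG$ for
\[
G=\begin{pmatrix}\frac12&\frac12\\[2pt]\frac52&\frac12\end{pmatrix},\qquad
E=\begin{pmatrix}1&0\\0&1\\\frac12&\frac12\\1&0\end{pmatrix},\qquad
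\widehat G=\begin{pmatrix}0&0&1&0\\1&0&1&1\\1&0&1&0\\0&0&1&0\end{pmatrix}.
\]
Thus bit matrices on $\{y\in\N^4\mid y_1=y_4,\ y_1+y_2=2y_3\}$ satisfy
\[x+0=x,\quad 0+x=x,\quad\fg(\fg(x))=\fg(x)+x,\quad\fg(x)+\fg(x)\succeq x.\]
No standard interpretation over the naturals satisfies these constraints. Indeed, both coefficients of $+$ would be $I$. The last constraint would give the coefficient of $\fg$ the form $I+H$ with $H$ natural, and the third would give $H^2+H=I$. Then $H$ is diagonal, so $H^2+H$ has even entries, a contradiction. By Remark \ref{RemBlocks}, the block-based interpretations of \cite[Theorem 3]{Luc10} fail too.
\end{example}

For part 2 we want to express the Cayley--Hamilton identity of $\cB$ as an equation between terms. The difficulty is that no operation of $\cB$ need be addition. A counting argument provides a substitute. In the next two propositions, $\cA$ is a standard interpretation over the rationals of dimension $d$, the symbol $f$ has nonsingular coefficients in $\cA$ at two positions, and $\cB$ is any integer interpretation of dimension $n$.

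\begin{proposition}[Terms with equal coefficients]\label{PropBalanced}
Let $N\geq1$ and $0\neq b\in\Q^d$. There is a term $t(x_1,\ldots,x_N,z)$, built from $f$ and variables, in which $x_1,\ldots,x_N$ all have the same coefficient $P$ in $\cA$ and the same coefficient $P'$ in $\cB$, and $Pb\neq0$.
\end{proposition}

\begin{proof}
First let $N=2$. Regard $f$ as binary by filling its other positions with $z$. Call its two coefficients $F_1,F_2$ in $\cA$ and $F'_1,F'_2$ in $\cB$. In the complete binary tree of height $h$, the leaf $w\in\{1,2\}^h$ has coefficients $F_w$ and $F'_w$. All vectors $F_wb$ are nonzero. Hence there are a coordinate $i$ and a set $W$ of at least $2^h/(2d)$ leaves such that the numbers $(F_wb)_i$, for $w\in W$, are all positive or all negative.

Let $D$ be a common denominator of $F_1$ and $F_2$. To each $S\subseteq W$ assign the pair of integer matrices
\[\Big(D^h\sum_{w\in S}F_w,\ \sum_{w\in S}F'_w\Big).\]
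Their entries are at most $c^h$ in absolute value, for a constant $c$ independent of $h\geq1$. So there are at most $(2c^h+1)^{d^2+n^2}$ pairs, whereas $W$ has at least $2^{2^h/(2d)}$ subsets. For large $h$, two different subsets $S_1,S_2$ receive the same pair. After removing their intersection they are disjoint and not both empty. Put $x_1$ at the leaves in $S_1$, $x_2$ at those in $S_2$, and $z$ elsewhere. The coefficients of $x_1$ and $x_2$ agree in both interpretations, and $(Pb)_i\neq0$ by the choice of $W$.

Given $t$ and $P$ for $N$ variables, take a term $t'(x_1,x_2,z)$ as above for the vector $Pb$. Then
\[t'\big(t(x_1,\ldots,x_N,z),\,t(x_{N+1},\ldots,x_{2N},z),\,z\big)\]
works for $2N$ variables. Surplus variables can be replaced by $z$.
\end{proof}

\begin{proposition}\label{PropIdentity}
Let $C$ be a context with no variable other than $z$. Let $M$ and $M'$ be the coefficients of $x$ in $C[x]$ in $\cA$ and $\cB$, respectively. If a polynomial $p$ over $\Z$ has $p(M')=0$ and $p(M)\neq0$, there is a term $T(x,y,z)$ such that $T(x,y,z)$ and $T(y,x,z)$ denote the same function in $\cB$ and different functions in $\cA$.
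\end{proposition}

\begin{proof}
Write $p(\xi)=\sum_kp_k\xi^k$ as $\sum_{j=1}^N\varepsilon_j\xi^{k_j}$ with $\varepsilon_j=\pm1$, using $|p_k|$ summands of degree $k$. Choose a unit vector $a$ with $p(M)a\neq0$, and take $t$ from Proposition \ref{PropBalanced} for $b=p(M)a$. Obtain $T$ from $t$ by replacing $x_j$ by $C^{k_j}[x]$ if $\varepsilon_j=1$, and by $C^{k_j}[y]$ otherwise.

The difference between the interpretations of $T(x,y,z)$ and $T(y,x,z)$ is $P'p(M')(x-y)=0$ in $\cB$. In $\cA$ it is $Pp(M)(x-y)$, which is nonzero for $x=a$ and $y=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThMain}, part 2]
Every product $M$ of coefficients of $\cA$ is the coefficient of $x$ in some $C[x]$: nest the corresponding symbols and put $z$ in their other positions. Let $M'$ be the coefficient of $x$ in $C[x]$ in $\cB$, and let $p$ be its characteristic polynomial. Then $p$ is monic over $\Z$ and $p(M')=0$.

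Suppose that $p(M)\neq0$, and take $T$ from Proposition \ref{PropIdentity}. By reflexivity, $\cB$ satisfies both constraints in $T(x,y,z)=T(y,x,z)$. By antisymmetry of $\geq$, one of them fails in $\cA$, contrary to the hypothesis. Hence $p(M)=0$, and $\cA$ is integral by Proposition \ref{PropIntegral}.
\end{proof}

Part 2 needs some assumption on the symbols. With a single unary symbol, $\frac32x+1$ and $2x+1$ satisfy the same constraints.

\subsection{A finite system beyond integer matrices}

Theorem \ref{ThMain} concerns all constraints at once. We now show that the obstruction already occurs for the ten rules of Example \ref{ExTRS}. Rules \eqref{r9} and \eqref{r10} encode the equation $2\fg(x)=3x$. Forcing a coefficient by rules in this way is an idea of \cite{Luc06,NM12}. Here, however, we know nothing about the ordering, so we cannot read off inequalities between matrix entries.

\begin{theorem}\label{ThCollapse}
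Let $\cB$ be an integer interpretation of $\fs,\fg,+$. Let $\gtrsim$ be a quasi-ordering on its carrier, with equivalence $\sim$, which is preserved by the operations. If $\cB$ satisfies $l\succeq r$ for all rules $l\to r$ of $\cR$, then the carrier has an element $e$ with
\[[\fs](e)\sim[\fg](e)\sim[+](e,e)\sim e.\]
\end{theorem}

\begin{proof}
For terms, write $u\gtrsim v$ if $\cB$ satisfies $u\succeq v$. This relation is closed under contexts and substitutions. Write $u\unrhd v$ if $\fs^k(u)\gtrsim v$ for some $k\geq0$. Then $\unrhd$ is a quasi-ordering that contains $\gtrsim$ and is closed under substitutions. It is also preserved by $+$. Indeed, if $\fs^k(u)\gtrsim v$, rules \eqref{r2} and \eqref{r1} give
\[\fs^{3k}(u+w)\gtrsim\fs^k(u)+\fs^k(w)\gtrsim v+w,\]
and likewise for the second argument.

Let $\approx$ be the equivalence of $\unrhd$. By \eqref{r6}--\eqref{r8}, $+$ is associative and commutative modulo $\approx$, so we write $m\cdot u$ for a sum of $m$ copies of $u$. Rules \eqref{r9} and \eqref{r10} give $2\cdot\fg(x)\approx3\cdot x$. By induction, $2^k\cdot\fg^k(x)\approx3^k\cdot x$.

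\emph{Step 1: a sum can grow.} Let $n$ be the dimension of $\cB$, and let $p$ be $2^n$ times the characteristic polynomial of the coefficient of $\fg$ in $\cB$. Then $p(\frac32)\neq0$, since $\frac32$ is not an algebraic integer. Apply Proposition \ref{PropIdentity} with the interpretation of Example \ref{ExTRS} as $\cA$, with $+$ as $f$, and with $C[x]=\fg(x)$. In that construction $P\geq1$ is the number of occurrences of each $x_j$. So $T$ is a sum of copies of $z$ and, for each $k\leq n$, of $P|p_k|$ copies of $\fg^k(x)$ or $\fg^k(y)$, according to the sign of $p_k$. As $2^k$ divides $p_k$, we get
\[T(x,y,z)\approx\alpha\cdot x+\beta\cdot y+\gamma\cdot z,\qquad\alpha-\beta=Pp(\tfrac32)\neq0,\]
where $\alpha,\beta,\gamma\in\N$ and empty summands are omitted.

We also have $T(x,y,z)\approx T(y,x,z)$, because these terms are equal in $\cB$. Substituting $x+x$ for $y$ and $x$ for $z$ gives $(\alpha+2\beta+\gamma)\cdot x\approx(2\alpha+\beta+\gamma)\cdot x$. Thus $a\cdot x\approx b\cdot x$ for some integers $1\leq a<b$. Rule \eqref{r4} lets us drop summands, so $a\cdot x\unrhd(a+1)\cdot x$. Adding summands gives $m\cdot x\unrhd(m+1)\cdot x$ for all $m\geq a$. Hence $u=a\cdot x$ satisfies
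\[u\unrhd x+u\qquad\text{and}\qquad u\unrhd u+u.\]

\emph{Step 2: a term that absorbs $\fs$.} Fix $k$ with $\fs^k(u)\gtrsim x+u$. Let $u'$ result from $u$ by substituting $\fs^{2(k+2)}(y)$ for $x$, and let $t=\fs^k(u')$. By \eqref{r3} and \eqref{r4},
\[t\gtrsim\fs^{2(k+2)}(y)+u'\gtrsim\fs^{k+2}(y+u')\gtrsim\fs^{k+1}(u')=\fs(t).\]
Therefore $t\gtrsim\fs^j(t)$ for all $j$. It follows that $t\unrhd v$ implies $t\gtrsim v$, for every term $v$.

\emph{Step 3: the other operations.} We have $t\approx u'$ by \eqref{r1} and the definition of $\unrhd$. So Step 1 gives $t\unrhd t+t$. With \eqref{r10} and \eqref{r4} we obtain
\[t\unrhd t+(t+t)\unrhd\fg(t)+\fg(t)\unrhd\fg(t).\]
By Step 2, $t\gtrsim t+t$ and $t\gtrsim\fg(t)$. In the other direction, \eqref{r1}, \eqref{r5}, \eqref{r3} and \eqref{r4} give
\[\fs(t)\gtrsim t,\qquad\fg(t)\gtrsim\fg(\fs(t))\gtrsim t,\qquad t+t\gtrsim\fs(\fs(t))+t\gtrsim\fs(t+t)\gtrsim t.\]
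Take for $e$ the value of $t$ under any assignment.
\end{proof}

Let $\mathsf S$ and $\mathsf P$ be the marked versions of $\fs$ and $+$. Rules \eqref{r2} and \eqref{r3} yield the dependency pairs
\begin{equation}\label{EqDP}
\mathsf S(\fs(\fs(x+y)))\to\mathsf P(\fs(x),\fs(y)),\qquad
\mathsf P(\fs(\fs(x)),y)\to\mathsf S(x+y).
\end{equation}
They form a cycle of the dependency graph. To see this, substitute $\fs(x)$ for $x$ in the first right-hand side; in the second, substitute $\fs^4(x)$ for $x$ and apply \eqref{r3} twice.

\begin{corollary}\label{CorDP}
Let $\cB$ and $\gtrsim$ be as in Theorem \ref{ThCollapse}, with all rules of $\cR$ weakly decreasing, and let $>$ be any well-founded ordering compatible with $\gtrsim$. Then no rule of $\cR$ is strictly decreasing. If $\mathsf S$ and $\mathsf P$ are interpreted by functions preserving $\gtrsim$, and each pair in \eqref{EqDP} is weakly or strictly decreasing, then neither pair is strictly decreasing.
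\end{corollary}

\begin{proof}
Assign $e$ to all variables. Every term over $\fs,\fg,+$ then has a value equivalent to $e$. So the two sides of each rule are equivalent, and the right-hand side of each pair in \eqref{EqDP} is equivalent to the left-hand side of the other. A strict decrease would give a cycle of $>$.
\end{proof}

The corollary covers the interpretations of \cite{EWZ08,CGP10,Luc10,NM11,Wal15,SH26} whenever they are weakly monotone and have integer coefficients. It also covers negative entries.

\subsection{Symbolic constraints between strings}

In this subsection all symbols are unary, and a word $u$ stands for the term $u(x)$. A \emph{weight} is a mapping $w:\cF\to\N$, extended additively to words. It is \emph{positive} if $w(f)\geq1$ for all $f$. In this setting we can rescale the interpretation of each letter, and so avoid both the trace condition and the restricted carrier.

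\begin{theorem}\label{ThStrings}
Let $\cC$ be a finite set of constraints $l\succeq r$ and $l\sqsupset r$ between words. Let it be satisfied by a standard interpretation $\cA$ of dimension $d$ over the reals. Assume one of the following:
\begin{enumerate}
\item[(a)] some positive weight has $w(l)\geq w(r)$ for all constraints in $\cC$;
\item[(b)] the coefficients of $\cA$ are upper triangular, with diagonal entries at least $1$.
\end{enumerate}
Then $\cC$ is satisfied by a standard interpretation over the naturals, which is monotone if $\cA$ is. If $\cA$ has rational entries, dimension $d+1$ suffices.

If $|l|\geq\max(2,|r|)$ for all constraints in $\cC$, then, in a possibly larger dimension, all coefficients and constant vectors can be taken to have entries in $\{0,1\}$.
\end{theorem}

\begin{proof}
For $[f](x)=F_1x+F_0$, let
\[H_f=\begin{pmatrix}F_1&F_0\\0&1\end{pmatrix}.\]
The constraints say that $H_l\geq H_r$, with strict inequality at position $(1,d+1)$ for the strict ones. Nonnegativity, the constraints, and (where assumed) monotonicity and (b) form a finite system of polynomial equations and inequalities over $\Z$ in the entries. By Tarski's transfer principle, it has a solution in the real algebraic numbers. We may thus assume that the entries generate a field $K\subseteq\R$ of finite degree $m$. If they are rational, we keep them, and $m=1$.

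\emph{Step 1: exponents.} In case (a), let $c_i=0$ for $1\leq i\leq d+1$. In case (b), let $c_i=i$ and choose a weight as follows. Here $\det H_f\geq1$, and $\det H_l\geq\det H_r$ for each constraint, because the matrices are triangular. So a multiple of $f\mapsto\log\det H_f$ solves the linear system
\[w(l)\geq w(r)\text{ for all constraints},\qquad w(f)\geq0,\qquad w(f)\geq1\text{ if }\det H_f>1.\]
This system has integer coefficients. It therefore has a rational solution, and hence a solution $w$ in $\N$.

Put $\lambda(u,i,j)=w(u)+c_j-c_i$. In both cases, for all words $u$,
\begin{equation}\label{EqLow}
\lambda(u,i,j)\leq0\quad\text{implies}\quad(H_u)_{ij}=(I_{d+1})_{ij}.
\end{equation}
In case (a) the premise forces $u=\epsilon$. In case (b) it forces either $i>j$, or $i=j$ and $w(u)=0$; and letters of weight $0$ have only ones on the diagonal.

\emph{Step 2: natural matrices.} Let $X$ consist of $1$ and the positive entries of all $H_f$ and all $H_l-H_r$. Take $\iota$ and $\theta$ from Proposition \ref{PropAlg}, and let $K^+$ be the set of $x\in K$ for which $\iota(x)$ is natural. It is closed under sums and products. Since $\iota(\theta)$ is a positive integer matrix, $\theta\neq0$ and $K^+$ contains $\theta$ and $\theta-1$. Hence it contains $\theta^k-1$ for all $k\geq0$. Moreover, $\iota(\theta^kx)$ is a positive integer matrix for $k\geq1$ and $x\in X$.

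Let $\Delta$ be the diagonal matrix with entries $\theta^{c_i}$, and let $H'_f=\theta^{w(f)}\Delta^{-1}H_f\Delta$. For every word $u$,
\[(H'_u)_{ij}=\theta^{\lambda(u,i,j)}(H_u)_{ij}.\]
If $\lambda(u,i,j)\leq0$, this equals $(I_{d+1})_{ij}$ by \eqref{EqLow}; note that the exponent is then $0$ when $i=j$. So all entries of the $H'_f$, and hence of all $H'_u$, lie in $K^+$.

Consider a constraint and a position $(i,j)$. Put $\lambda=\lambda(l,i,j)$ and $\lambda'=\lambda(r,i,j)$, so that $\lambda\geq\lambda'$. If $\lambda\leq0$, then $(H'_l-H'_r)_{ij}=0$. Otherwise
\[(H'_l-H'_r)_{ij}=\theta^\lambda(H_l-H_r)_{ij}+(\theta^{\lambda-\lambda'}-1)(H'_r)_{ij},\]
and both summands lie in $K^+$. For a strict constraint at position $(1,d+1)$ we have $(H_l)_{1,d+1}>0$. Then $\lambda\geq1$ by \eqref{EqLow}, and the image of the first summand under $\iota$ is positive.

Let $M_f$ be obtained by applying $\iota$ to each entry of $H'_f$. It is a natural matrix of size $n=m(d+1)\geq2$. Its last diagonal block is $I_m$ or positive. So is its first diagonal block if $\cA$ is monotone. As $\iota$ is a ring homomorphism, we have shown:
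\begin{enumerate}
\item[(i)] $M_l\geq M_r$ for all constraints, and $(M_l)_{1n}>(M_r)_{1n}$ for the strict ones;
\item[(ii)] $(M_f)_{nn}\geq1$ for all $f$, and $(M_f)_{11}\geq1$ if $\cA$ is monotone.
\end{enumerate}

\emph{Step 3: the interpretation.} Define $[f](x)=M_fx+(M_f-I_n)e_n$. Its constant vector is natural by (ii). By induction, $[u](x)=M_ux+(M_u-I_n)e_n$ for all words $u$. By (i) this interpretation satisfies $\cC$, and by (ii) it is monotone if $\cA$ is.

\emph{Step 4: bits.} If $|l|\geq\max(2,|r|)$ throughout, then (a) holds with the length as weight. Apply Proposition \ref{PropWords} to the $M_f$. For each constraint,
\[\widetilde M_l-\widetilde M_r\geq N^{|l|-2}(M_l-M_r)\otimes\one.\]
Renumber the coordinates so that the first coordinate of the last block comes last. The bit matrices $\widetilde M_f$ then satisfy (i) and (ii), with $nN^2$ in place of $n$. Step 3 applied to them yields constant vectors with entries in $\{0,1\}$.
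\end{proof}

Condition (b) holds for every monotone interpretation of dimension one.

\begin{corollary}\label{CorLinear}
A finite set of constraints between words that is satisfied by a monotone linear polynomial interpretation over the reals is satisfied by a monotone standard matrix interpretation over the naturals. For rational coefficients, dimension two suffices.
\end{corollary}

The matrices in Example \ref{ExStrings} come from $w(\ff)=1$, $w(\fs)=0$ and $\theta=2$.

Dependency pairs of string rewriting rules that do not increase length do not increase length either, and their left-hand sides are as long as those of the rules. For such systems, every use of a standard interpretation over the reals, in a direct proof, a relative proof or a proof with dependency pairs, can therefore be carried out over the naturals. If all left-hand sides have length at least two, it can be carried out with bits.

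\begin{remark}
Theorem \ref{ThStrings} fails if neither (a) nor (b) is assumed. The constraints
\[\ff\fg=\epsilon,\qquad\ff\fs=\fs\fs\ff,\qquad\fs\sqsupset\epsilon\]
are satisfied by $[\ff](x)=2x$, $[\fg](x)=\frac12x$ and $[\fs](x)=x+1$. In a standard interpretation over the naturals, the first equation makes $[\ff]$ a permutation of the coordinates. So $[\ff]^k$ is the identity for some $k\geq1$. The second equation then gives $[\fs]=[\fs]^{2^k}$, which contradicts the third constraint.

The claim about bits fails for left-hand sides of length one. The constraints $\ff\sqsupset\fg$ and $\fg\sqsupset\fs$ force an entry of at least $2$ in the constant vector of $\ff$.
\end{remark}

\subsection{Arithmetic constraints}

We finally return to the existential constraints of \cite[Section 6.2]{Luc10}. They compare sums of products of unknowns. The unknowns stand for square matrices, except that vector unknowns may occur at the end of the products. The transformed matrices are compared through the values $\rho_n$ of their blocks. Lucas assumes that a suitable representation of the rationals involved is given. This assumption can now be removed.

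\begin{corollary}\label{CorArith}
Let a finite set of arithmetic constraints, with at most $k$ factors in each product, be solved by nonnegative rational matrices and vectors with common denominator $D$. Put $n=D^k$. Replace each matrix entry $x$ by $\mu_n(x)$, and each vector entry $x$ by the vector $\mu_n(x)\one$. The resulting natural matrices and vectors solve the constraints when blocks are compared by their values $\rho_n$.
\end{corollary}

\begin{proof}
Each block of a transformed expression is a sum of products of at most $k$ matrices $\mu_n(x)$, possibly followed by the vector $\one$. The mapping $\rho_n$ is additive, and $\rho_n(A\one)=\rho_n(A)$. By \eqref{EqValue}, the value of each block equals the corresponding entry of the original expression.
\end{proof}

For scalar solutions and a set $\cQ$ that is compatible with them in the sense of \cite{Luc10}, Theorem \ref{ThRep} allows $n$ to be the least common denominator of $\cQ$.

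A solution obtained from Corollary \ref{CorArith} need not be a termination proof in its own right, because the new matrices need not preserve the comparison of values. For instance, $e_1$ and $e_2$ have the same value, but $D_2e_1=0$ and $D_2e_2=e_1$. Corollary \ref{CorDP} shows that no other encoding by integer matrices avoids this problem for all TRSs.

\section{Conclusions}\label{SecConclusions}

An interpretation over the rationals has an equivalent subspace-based interpretation with bit matrices if the products of its coefficients have integer traces. In the presence of a symbol with two nonsingular coefficients, this decidable condition is exact (Theorem \ref{ThMain}). Finite sets of nonnegative rationals can always be represented by natural matrices, and the least dimension is their least common denominator (Theorem \ref{ThRep}).

Whether rational numbers are needed for termination depends on the shape of the rules. For string rewriting they can be eliminated from monotone linear polynomial interpretations, and from all standard matrix interpretations if the rules do not increase a positive weight (Theorem \ref{ThStrings}). Once a binary symbol is present, a single coefficient $\frac32$ can prove a termination statement that no weakly monotone interpretation with integer matrices proves (Theorem \ref{ThCollapse}).

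We have not characterized the individual finite sets of term constraints for which rational and natural entries are equally powerful. We also do not know the least dimension that suffices in Theorem \ref{ThMain}. Both questions matter for the design of termination tools.

\end{document}
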